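# The sharpest stationarity attainable by continuous approximations of affine sparsity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Problems with affine sparsity constraints (ASC) are commonly treated by computing stationary points of continuous approximations. We determine, for every ASC system, the strongest property that such a method can guarantee for its limit points. The admissible supports form a simplicial complex; call a support essential if its link is not contractible. Every point that is stationary on the coordinate subspace of an essential support is a limit of approximately stationary points of *every* continuous approximation, with or without auxiliary variables. Conversely, we construct one smooth approximation, independent of the objective, that has no other limits. For convex objectives both statements hold for each bound on the Morse index, with connectivity in place of contractibility. Consequently, unless the feasible set is a subspace, no approximation guarantees B(ouligand) stationarity from first-order conditions. Second-order conditions generically suffice, whatever the signs of the coefficients. Whether a given spurious limit can be removed is algorithmically undecidable, even if the constraints only forbid pairs of variables.

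**Keywords** Sparsity systems · Continuous approximation · B-stationary points · Morse theory · Simplicial complexes

**Mathematics Subject Classification** 90C26 · 90C30 · 57R65 · 05E45

## 1 Introduction

Variable selection is often subject to logical rules, such as a bound on the number of predictors, a grouping, or a hierarchy between main effects and interactions. Dong, Ahn and Pang [6] expressed such rules as affine sparsity constraints $A\|\beta\|_0\le b$, where $\|\beta\|_0$ is the 0–1 vector that marks the nonzero entries of $\beta$. They proposed to replace these indicators by continuous surrogates. The resulting problems are nonconvex and can in general be solved only to stationarity. The value of the approach therefore rests on what can be said about limits of stationary points.

In [6] such limits are shown to be B-stationary when no column of $A$ has mixed signs, under additional hypotheses. One of these concerns the binding constraints along the sequence and is hard to verify. Example 5 of [6] shows that the conclusion can fail without it. This leaves open whether the failure is due to the particular surrogates or to continuous approximation itself.

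Related results also treat one scheme at a time. Burdakov, Kanzow and Schwartz [3] regularize a complementarity formulation of the cardinality constraint and obtain limits that are stationary on their own supports. Kanzow and Schwartz [9] show that several relaxations of complementarity constraints lose their guarantees when solved inexactly. Closest to our work, Lämmel and Shikhman develop Morse theory for a single cardinality constraint [11] and for its continuous reformulation [12], and track indices under a Scholtes-type regularization [13].

We settle the question for all ASC systems and all continuous approximations at once. Theorem 1 attaches to each ASC system a scale of stationarity conditions, one for each Morse index. No approximation can guarantee more than these conditions, and a single approximation guarantees all of them. Some spurious limits of the surrogate method thus turn out to be removable, while others are forced by the topology of the constraints.

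Several ideas come from other areas. Jerrard and Sternberg [8] used continuous recovery maps to transfer saddle values from a Γ-limit to its approximations. Vichery [18] showed that a homological subdifferential persists under uniform approximation. Lemma 1 is a localized form of the index bound for min–max points [14]. Faces with noncontractible links occur as the mandatory codewords of neural codes [5], where an analogous realization theorem and undecidability result are known [4]. The construction in Sect. 4 is a smooth counterpart of the labelled cell complexes used to resolve monomial ideals [1].

Section 2 gives the definitions and the main theorem. Section 3 proves that certain limits are unavoidable, and Sect. 4 constructs an approximation with no others. Section 5 applies the theorem to B-stationarity, to specific models and to decidability.

**Notation** For $S\subseteq\{1,\dots,n\}$, we write $S^c$ for the complement, $\mathbf 1_S$ for the indicator vector, $\mathbb R^S$ for the vectors supported in $S$, and $\beta_S$ for the projection of $\beta$ onto $\mathbb R^S$. Open Euclidean balls are written $\mathbb B(\beta,r)$. The symbol $\partial$ applied to a function is the Clarke subdifferential. The $i$-th smallest eigenvalue is $\lambda_i$, taken as $+\infty$ if $i$ exceeds the dimension. Smooth means $C^\infty$. A continuous map $\mathbb S^{d-1}\to Y$ can be *filled* in $Y$ if it extends continuously to the disc $\mathbb D^d$. Here $\mathbb D^0$ is a point and $\mathbb S^{-1}=\emptyset$.

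## 2 Continuous approximations: definitions and main result

Fix a feasible ASC system. Call $S$ a *face* if $\mathbf 1_S\le z$ for some $z\in\{0,1\}^n$ with $Az\le b$. Let $\Delta$ be the family of faces and $K$ their largest cardinality. By [6, Proposition 4],
$$C\triangleq \operatorname{cl}[\text{SOL-ASC}(A,b)]=\bigcup_{S\in\Delta}\mathbb R^S .$$
The set $Z\triangleq C\cap[0,1]^n$ is triangulated by the simplices with vertices $\mathbf 1_{S_0},\dots,\mathbf 1_{S_l}$, where $S_0\subsetneq\dots\subsetneq S_l$ are faces.

We consider the minimization of a $C^2$ function $f$ over $C$. A point $\bar\beta\in C$ is B-stationary if and only if $\nabla f(\bar\beta)_S=0$ for every face $S\supseteq\operatorname{supp}(\bar\beta)$; cf. [6, Lemma 1].

**Definition 1** A *continuous approximation* of $C$ is a sequence of locally Lipschitz functions $P_k:\mathbb R^n\times\mathbb R^{m_k}\to[0,\infty)$, with $m_k\ge0$, that has the following properties.

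- **(P1)** For each $k$, $P_k(\beta,\gamma)\to\infty$ as $\|\gamma\|\to\infty$, uniformly for $\beta$ in compact sets.
- **(P2)** For each compact set $Y$ disjoint from $C$, the infimum of $P_k$ over $Y\times\mathbb R^{m_k}$ tends to $\infty$.
- **(P3)** For each compact set $Q\subseteq C$ lying in a closed orthant, there are continuous maps $\Psi_k:Q\to\mathbb R^n\times\mathbb R^{m_k}$ such that, uniformly on $Q$, the first component of $\Psi_k(\beta)$ tends to $\beta$ and $P_k(\Psi_k(\beta))\to0$.

Conditions (P2) and (P3) express epi-convergence of $\min_\gamma P_k$ to the indicator function of $C$, with continuous recovery maps. Continuity excludes disguised enumeration, in which the pieces of $C$ are placed along an auxiliary axis and separated by barriers of diverging height.

Put $F_k(\beta,\gamma)\triangleq f(\beta)+P_k(\beta,\gamma)$. Let $\mathrm{Lim}_\infty(f)$ be the set of limits of $\beta^k$, where $x^k=(\beta^k,\gamma^k)$ satisfies, along a subsequence,
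$$\operatorname{dist}(0,\partial F_k(x^k))\to0. \tag{1}$$
If the $P_k$ are $C^2$ and $0\le i<\infty$, define $\mathrm{Lim}_i(f)$ by requiring in addition
$$\liminf_k\ \lambda_{i+1}(\nabla^2F_k(x^k))\ge0. \tag{2}$$
Thus $\mathrm{Lim}_\infty$ corresponds to first-order stopping tests and $\mathrm{Lim}_0$ to second-order ones. Statements about finite $i$ always refer to $C^2$ approximations.

### 2.1 Source schemes

Assumption A of [6] says that $S$ is a face whenever some $z\in[0,1]^n$ with $Az\le b$ equals 1 on $S$. The five surrogate families $\rho(\cdot,\delta)$ of [6, Sect. 4.1] are even and Lipschitz, increase strictly from 0 to 1 on $[0,\delta]$, and equal 1 afterwards. We apply $\rho$ componentwise.

**Proposition 1** *The following are continuous approximations.*

(a) *Any sequence of nonnegative locally Lipschitz functions that satisfies (P1) and (P2), is convex in $\gamma$, and has $\min_\gamma P_k(\beta,\gamma)=0$ on $C$.*

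(b) *Under Assumption A, with no sign restriction on $A$, the sequence $P_k(\beta)=M_k\|(A\rho(\beta,\delta_k)-b)^+\|^2$, where $M_k\to\infty$ and $\delta_k\downarrow0$.*

*Proof* (a) A minimizer $\gamma$ at one point of $C$ has value below $1/k$ at nearby points. Combine such minimizers by a partition of unity and use convexity.

(b) Suppose $\beta^k\to\bar\beta$ with $P_k(\beta^k)$ bounded along a subsequence. A cluster point $z$ of $\rho(\beta^k,\delta_k)$ satisfies $Az\le b$ and equals 1 on $\operatorname{supp}(\bar\beta)$. Hence $\bar\beta\in C$, which gives (P2).

For each face $S$ choose a binary $\zeta(\mathbf 1_S)\ge\mathbf 1_S$ with $A\zeta(\mathbf 1_S)\le b$, and extend $\zeta$ affinely over the simplices of $Z$. Then $\zeta(z)\ge z$ and $A\zeta(z)\le b$. For nonnegative $\beta\in C$ set
$$\Psi_k(\beta)_j=\rho^{-1}\big(\zeta_j(\rho(\beta,\delta_k))\big)+(\beta_j-\delta_k)^+,$$
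with the inverse taken on $[0,\delta_k]$. This moves each coordinate by at most $\delta_k$, and $P_k\circ\Psi_k=0$. The other orthants follow by symmetry. □

Part (a) covers ordinary exterior penalties and the quadratically penalized complementarity formulation of [3]. In part (b), condition (1) describes approximate KKT points of the surrogate problem of [6]. If $A\ge0$ and $\rho$ is SCAD or MCP, then $P_k$ is Clarke regular, so Clarke stationarity and directional stationarity agree.

### 2.2 Essential supports

The *link* of a face $S$ is the compact set
$$L(S)\triangleq\Big\{t\ge0\ \Big|\ t_S=0,\ \sum_jt_j=1,\ S\cup\operatorname{supp}(t)\in\Delta\Big\}.$$
It records the ways in which $S$ can be enlarged. For $0\le i\le\infty$, let $\mathscr E_i$ consist of the faces $S$ for which some map $\mathbb S^{d-1}\to L(S)$ with $d\le i$ cannot be filled in $L(S)$. In particular:

- $\mathscr E_0$ consists of the faces with empty link, that is, the maximal faces;
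- $\mathscr E_1$ also contains the faces with disconnected link;
- $\mathscr E_\infty$ consists, by Whitehead's theorem, of the faces whose link is not contractible. We call these *essential*.

Define
$$\mathrm{Sta}_i(f)\triangleq\{\bar\beta\mid \bar\beta\in\mathbb R^S\text{ and }\nabla f(\bar\beta)_S=0\text{ for some }S\in\mathscr E_i\}.$$
Call $\bar\beta$ *nondegenerate* if the supports of $\bar\beta$ and $\nabla f(\bar\beta)$ are complementary.

**Theorem 1** *Let $0\le i\le\infty$.*

(a) *For every continuous approximation, $\mathrm{Sta}_i(f)\subseteq\mathrm{Lim}_i(f)$, provided that $f$ is convex or $i=\infty$.*

(b) *Suppose that $f$ is convex and that $\bar\beta\in\mathrm{Sta}_i(f)$ is nondegenerate and isolated in $\mathrm{Lim}_\infty(f)$. Then for all large $k$ the function $F_k$ has an exact stationary point $(\beta^k,\gamma^k)$, with $\beta^k\to\bar\beta$. For finite $i$, its Hessian there has at most $i$ negative eigenvalues.*

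(c) *There are smooth functions $h,c_1,\dots,c_n$ on $\mathbb R^{2K+6}$, depending only on $\Delta$, such that*
$$P_k(\beta,\gamma)=\frac1k\,h(k\gamma)+\frac k2\sum_{j=1}^n c_j(k\gamma)\,\beta_j^2 \tag{3}$$
*is a continuous approximation with $\mathrm{Lim}_i(f)\subseteq\mathrm{Sta}_i(f)$ for all $f$ and all $i$.*

For strictly convex $f$, only finitely many points are stationary on their own supports. The isolation required in (b) therefore holds for any scheme that guarantees even this weak property of its limits.

## 3 Limits that cannot be avoided

A plain min–max argument gives a critical value but does not locate the critical point. We locate it with a small bump function.

**Lemma 1** *Let $\Phi:\mathbb R^N\to\mathbb R$ be locally Lipschitz and coercive, let $\theta:\mathbb R^N\to[0,1]$ be smooth, and let $\eta>0$ and $a<a'$. Let $\psi:\mathbb D^d\to\mathbb R^N$ be continuous with*
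$$\Phi\circ\psi<a+\eta\,\theta\circ\psi\ \text{ on }\mathbb D^d,\qquad \Phi\circ\psi<a\ \text{ on }\mathbb S^{d-1}. \tag{4}$$
*Suppose that $\psi|_{\mathbb S^{d-1}}$ cannot be filled in $\{\Phi<a'\}$. Then there are $s\in[0,\eta]$ and a point $x$ in the closed support of $\theta$ with $0\in\partial(\Phi-s\theta)(x)$. If $\Phi$ is $C^2$, they can be chosen so that $\nabla^2(\Phi-s\theta)(x)$ has at most $d$ negative eigenvalues.*

*Proof* Assume first that $\Phi$ is smooth. Its critical values form a closed null set, by coercivity and Sard's theorem. After increasing $a$ slightly, we may choose $\varepsilon\in(0,1]$ so that $[a,a+\varepsilon\eta]$ contains no critical value. Put
$$u=\frac{\Phi-a}{\theta+\varepsilon}.$$
This function is smooth and coercive. We have $u\circ\psi<\eta$ on the disc and $u\circ\psi<0$ on the sphere, and the sphere cannot be filled in $\{u\le0\}$.

Let $\tilde u$ be a Morse function within $\nu$ of $u$ in the uniform $C^2$ norm. Choose regular values $\alpha\in(-2\nu,-\nu)$ and $\alpha'\in(\eta-2\nu,\eta-\nu)$. For small $\nu$, the sphere lies in $\{\tilde u\le\alpha\}$ and cannot be filled there, but $\psi$ fills it in $\{\tilde u\le\alpha'\}$.

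Up to homotopy, the second set arises from the first by attaching one cell for each intermediate critical point, of dimension equal to its index [15, Sect. 3]. If all these indices exceeded $d$, cellular approximation would push the disc into the first set. So one of them is at most $d$. Letting $\nu\downarrow0$ gives a critical point $x$ of $u$ with $s\triangleq u(x)\in[0,\eta]$ and with at most $d$ negative Hessian eigenvalues.

The identity
$$\Phi-s\theta-a-s\varepsilon=(u-s)(\theta+\varepsilon)$$
shows that $x$ is critical for $\Phi-s\theta$, with Hessian $(\theta(x)+\varepsilon)\nabla^2u(x)$. If $x$ were outside the closed support of $\theta$, then $a+s\varepsilon$ would be a critical value of $\Phi$, which was excluded. This proves the smooth case, with the bound $\Phi(x)\le a'+2\eta$.

In general, approximate $\Phi$ uniformly by smooth functions that agree with mollifications of $\Phi$ on a ball containing $\{\Phi\le a'+2\eta+1\}$. The hypotheses persist with a slightly smaller $a'$, and the points obtained stay in a compact set. Limits of gradients of mollifications belong to $\partial\Phi$, and the Hessians converge if $\Phi$ is $C^2$. A convergent subsequence gives the result. □

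**Proposition 2** *Let $f$ be convex and let $\bar\beta$ be nondegenerate with support $S\in\mathscr E_i$. Let $r>0$ satisfy $3r<|\bar\beta_j|$ for all $j\in S$. Let $\theta:\mathbb R^n\to[0,1]$ be smooth, equal to 1 on $\mathbb B(\bar\beta,r/2)$ and to 0 outside $\mathbb B(\bar\beta,r)$. Fix any continuous approximation and any sufficiently small $\eta>0$.*

*Then for all large $k$ there is $s\in[0,\eta]$ such that $F_k-s\theta$ has a stationary point with $\|\beta-\bar\beta\|\le r$. For finite $i$, its Hessian there has at most $i$ negative eigenvalues.*

*Proof* Normalize $f(\bar\beta)=0$ and put $g=\nabla f(\bar\beta)$. Choose a smooth $\omega\ge0$ that vanishes on $\mathbb B(\bar\beta,3r/2)$ and makes $f+\omega$ coercive and positive outside $\mathbb B(\bar\beta,2r)$. By (P1), $\Phi\triangleq F_k+\omega$ is coercive. We apply Lemma 1 with $a=-\eta/2$ and $a'=-\eta/4$.

*The disc.* Take $d\le i$ and a map $\sigma:\mathbb S^{d-1}\to L(S)$ that cannot be filled. For $t\in L(S)$ define $v(t)\in\mathbb R^{S^c}$ by $v(t)_j=-t_j/g_j$, so that $g^Tv(t)=-1$. Set $\psi_0(0)=\bar\beta$ and
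$$\psi_0(\alpha y)=\bar\beta+\alpha\eta\,v(\sigma(y)),\qquad 0\le\alpha\le1,\quad y\in\mathbb S^{d-1}.$$
The image of $\psi_0$ is a compact subset of $C$ lying in one closed orthant. For small $\eta$ it lies in $\mathbb B(\bar\beta,r/4)$, and $f(\psi_0(\alpha y))\le-3\alpha\eta/4$.

Let $\psi=\Psi_k\circ\psi_0$, with $\Psi_k$ from (P3). For large $k$ we have $\theta\circ\psi=1$. Moreover, $\Phi\circ\psi\le o(1)$ on the disc and $\Phi\circ\psi\le-3\eta/4+o(1)$ on the sphere. Hence (4) holds.

*A map to the link.* Define
$$R_j(\beta)=\Big(-g_j\beta_j-\frac{\eta}{8n}\Big)^+,\qquad j=1,\dots,n.$$
Let $\Phi(\beta,\gamma)<-\eta/4$. Then $\beta\in\mathbb B(\bar\beta,2r)$, and convexity gives
$$g^T\beta=g^T(\beta-\bar\beta)\le f(\beta)<-\eta/4.$$
Thus $R(\beta)\ne0$. Also $P_k(\beta,\gamma)\le-\min(f+\omega)$, so (P2) shows that $\operatorname{dist}(\beta,C)=o(1)$, uniformly over these points.

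The entries of $\beta$ on $S\cup\operatorname{supp}R(\beta)$ are bounded away from zero independently of $k$. For large $k$, this index set is therefore contained in the support of a nearest point of $C$, and so it is a face. Consequently $\widehat R\triangleq R/\|R\|_1$ maps $\{\Phi<-\eta/4\}$ continuously into $L(S)$.

*The sphere cannot be filled.* For large $k$, (P3) gives $\operatorname{supp}\widehat R(\psi(y))\subseteq\operatorname{supp}\sigma(y)$ for all $y\in\mathbb S^{d-1}$. The segment between these two points lies in $L(S)$, so $\widehat R\circ\psi$ is homotopic to $\sigma$ on the sphere. A filling in $\{\Phi<-\eta/4\}$ would therefore give a filling of $\sigma$. When $d=0$, this says that the sublevel set is empty because $L(S)$ is empty.

Lemma 1 now applies. Since $\omega$ vanishes near the support of $\theta$, the conclusion follows. □

*Proof of Theorem 1(a) and (b)* Let $S\in\mathscr E_i$ certify that $\bar\beta\in\mathrm{Sta}_i(f)$, and let $\varepsilon>0$. Choose $\beta'$ and $g'$ within $\varepsilon$ of $\bar\beta$ and $\nabla f(\bar\beta)$, with supports exactly $S$ and $S^c$. Apply Proposition 2 at $\beta'$ to the linear objective $g'^T\beta$. Take $r\le\varepsilon$, and take $\eta$ so small that $\eta\nabla\theta$ and $\eta\nabla^2\theta$ have norm at most $\varepsilon$.

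For all large $k$ we obtain $x^k$ with
$$\|\beta^k-\bar\beta\|\le2\varepsilon,\qquad \operatorname{dist}\big(-(\nabla f(\bar\beta),0),\,\partial P_k(x^k)\big)\le2\varepsilon,$$
and, for finite $i$, with $\lambda_{i+1}(\nabla^2P_k(x^k))\ge-\varepsilon$. Letting $\varepsilon$ tend to zero slowly with $k$ gives (1). It also gives (2) when $\nabla^2f\succeq0$. This proves (a).

In (b), nondegeneracy forces $S=\operatorname{supp}(\bar\beta)$. Fix a small $r$ such that no other point of $\mathrm{Lim}_\infty(f)$ is within distance $r$ of $\bar\beta$. Apply Proposition 2 to $f$ itself, with $\theta$ fixed and $\eta$ tending slowly to zero. The resulting points satisfy (1), so $\beta^k\to\bar\beta$. Eventually $\theta$ is constant near $\beta^k$, and then $x^k$ is stationary for $F_k$ with the stated index bound. □

## 4 An approximation with no other limits

The plan is to build $h$ so that each of its critical points carries an essential face as a label. The weights $c_j$ will not increase along a flow that decreases $h$. Adding any nonnegative combination of them to $h$ then creates no new critical point. Throughout this section, $m=2K+6$.

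### 4.1 Labelled handlebodies

Let $W$ be a compact parallelizable $m$-manifold with boundary. Let $h$ be a Morse function on $W$ whose top level set is $\partial W$ and is regular, and let $\xi$ be a gradient-like vector field for $h$ [16, Sect. 3]. We call these data, together with a smooth map $c:W\to[0,1]^n$, a *labelled handlebody* if:

- **(H1)** $\xi c_j\ge0$ for all $j$;
- **(H2)** every critical point $p$ has an index $d\le K+3$ and a label $S(p)\in\mathscr E_d$, and $c=\mathbf 1-\mathbf 1_{S(p)}$ near $p$.

The empty manifold is allowed. Let $\varphi_t$, $t\ge0$, be the flow of $-\xi$. Every trajectory converges to a critical point. Let $O_S$ be the set of points whose limit has a label containing $S$. Then
$$O_\emptyset=W,\qquad O_S\cap O_T=O_{S\cup T},\qquad O_S=\emptyset\ \text{ if }S\notin\Delta. \tag{5}$$

By (H1) and (H2), $O_{\{j\}}$ is the increasing union over $t$ of the interiors of the sets $\{c_j\circ\varphi_t=0\}$. Hence all the $O_S$ are open. Replacing $c$ by $c\circ\varphi_t$ preserves (H1) and (H2), so we also have:

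- **(F)** Given compact sets $Y_j\subseteq O_{\{j\}}$, we may assume that $c_j=0$ near $Y_j$ for each $j$.

**Lemma 2** *Let a labelled handlebody be given, with $S\in\mathscr E_d$, $d\le K+3$, and a map $\sigma:\mathbb S^{d-1}\to O_S$. There is a labelled handlebody $W'$ with one additional critical point, of index $d$ and label $S$, such that*
$$O'_S\simeq O_S\cup_\sigma\mathbb D^d,\qquad O'_T\simeq O_T\ \text{ whenever }T\not\subseteq S .$$

*Proof* *The attaching sphere.* The descending manifolds of the critical points have dimension at most $K+3$, and $(d-1)+(K+3)<m$. We may therefore perturb $\sigma$ within the open set $O_S$ so that it misses them. Flowing upward then moves it into $O_S\cap\partial W$. Since $2(d-1)<m-1$, we may take it to be an embedding.

Its normal bundle in $\partial W$ is stably trivial and has rank $m-d>d-1$, so it is trivial. The obstruction to extending the parallelization over a handle lies in $\pi_{d-1}(\mathrm O(m))$. The group $\pi_{d-1}(\mathrm O(m-d))$ surjects onto this group, so a suitable framing removes the obstruction; cf. [10, Sects. 5–6]. Choose a closed tubular neighborhood $N\subseteq O_S\cap\partial W$ with this framing. For $d=0$ this step is empty.

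*The handle.* Glue to $\partial W$ the elementary cobordism $E$ determined by $N$ [16, Lemma 3.7 and Theorem 3.12]. The function $h$ and the field $\xi$ extend to $W'=W\cup E$ with exactly one new critical point $p$, of index $d$, whose descending disc is attached along $\sigma$. Give $p$ the label $S$.

Every point of $E$ outside the ascending disc of $p$ flows down to $\partial W$. If $T\not\subseteq S$, then $O'_T$ misses that disc and deformation retracts along the flow to $O_T$. The set $O'_S$ contains the ascending disc and all trajectories above $N$. The deformation retraction of $E$ onto the union of $\partial W$ and the descending disc [16, Theorem 3.14] preserves this region and follows the flow elsewhere. It therefore restricts to $O'_S$ and gives the first equivalence.

*The weights.* Let $h_1$ be the value of $h$ on $\partial W$, and choose $h_0<h_1$ above all the old critical values. Let $\chi$ be smooth and nondecreasing, equal to 0 below $h_0$ and to 1 near and above $h_1$. For $j\notin S$ put
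$$c'_j=1-(1-\chi(h))(1-c_j)\ \text{ on }W,\qquad c'_j=1\ \text{ on }E. \tag{6}$$

For $j\in S$, first use (F) to arrange that $c_j=0$ near $N$. Let $\kappa$ be smooth and nondecreasing, with $\kappa(t)\le t$, with $\kappa(t)=t$ for $t\le h_0$, and constant for $t\ge h_1$. For $x$ outside the ascending disc, let $c'_j(x)$ be the value of $c_j$ at the point of level $\kappa(h(x))$ on the trajectory through $x$. On the ascending disc put $c'_j=0$.

This function vanishes on all trajectories above $N$. Together with the ascending disc, they form a neighborhood of that disc. Hence $c'_j$ is smooth. In both cases $c'_j$ is nondecreasing along $\xi$ and has the required constant value near every critical point. □

**Proposition 3** *There is a labelled handlebody in which $O_S$ is contractible for every face $S$ and $W$ is diffeomorphic to $\mathbb D^m$.*

*Proof* Start with the empty manifold and process the faces in order of decreasing cardinality. We maintain that $O_T$ is contractible for every processed face $T$.

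When $S$ is reached, no critical point has label $S$, so
$$O_S=\bigcup_{j\notin S}O_{S\cup\{j\}}.$$
By (5), the intersection of the members indexed by a nonempty set $T$ is contractible if $S\cup T\in\Delta$, and empty otherwise. The nerve theorem [7, Corollary 4G.3] gives $O_S\simeq L(S)$, which is a finite complex of dimension less than $K$.

For $d=0,1,\dots,K+2$ in turn, use Lemma 2 to attach finitely many $d$-cells that make $O_S$ $(d-1)$-connected. Attach nothing if it already has this property. Explicitly, add a point if the space is empty, join its components by arcs, kill generators of $\pi_1$, and then kill generators of $\pi_{d-1}=H_{d-1}$.

The result has the homotopy type of a $(K+1)$-connected finite complex of dimension at most $K+2$. Its group $\pi_{K+2}=H_{K+2}$ is therefore free abelian of finite rank. Attach $(K+3)$-cells along a basis. Now $O_S$ is simply connected and acyclic, hence contractible.

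If the first cell attached has dimension $d_0$, then $S\in\mathscr E_{d_0}$. All later cells have dimension at least $d_0$, so every use of Lemma 2 is legitimate. Previously processed faces are not contained in $S$, so their sets $O_T$ remain contractible.

At the end, $W=O_\emptyset$ is contractible. The function $-h$ shows that $W$ arises from $\partial W$ by attaching cells of dimension at least $m-K-3\ge3$. Hence $\partial W$ is simply connected. A compact contractible smooth manifold of dimension at least 6 with simply connected boundary is diffeomorphic to a disc, by Smale's theorem [16, Sect. 9, Proposition A]. □

### 4.2 The penalty

*Proof of Theorem 1(c)* Take the handlebody of Proposition 3 and identify $W$ with the unit disc in $\mathbb R^m$.

*A recovery map.* Define a continuous map $\sigma:Z\to W$ by induction on skeleta, sending the simplex of a chain $S_0\subsetneq\dots\subsetneq S_l$ into $O_{S_0}$. This is possible because the boundary of that simplex is already mapped into $O_{S_0}$, which is contractible. After composing with $\varphi_1$, the image avoids $\partial W$. The compact set $\{z\in Z\mid z_j=1\}$ is mapped into $O_{\{j\}}$. By (F), we may assume that
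$$z_j=1\ \Longrightarrow\ c_j(\sigma(z))=0. \tag{7}$$

*Extension to $\mathbb R^m$.* Apply the modification in (6) to every $j$, in a collar that misses $\sigma(Z)$ and the critical points. Then $c=\mathbf 1$ near $\partial W$, and we extend it by $\mathbf 1$. The function $h$ has positive radial derivative on $\partial W$. Extend it smoothly with positive radial derivative, equal to 1 at large radius, and add a constant so that $h\ge0$.

*The sequence (3) is a continuous approximation.* Property (P1) holds because $h$ is coercive. By (H1) and (H2), every $\gamma$ satisfies $c(\gamma)\ge\mathbf 1-\mathbf 1_S$ for some face $S$. Hence $P_k\ge\frac k2\operatorname{dist}(\beta,C)^2$, which gives (P2). For $\beta\in C$, put $z_j=\min(k|\beta_j|,1)$ and $\Psi_k(\beta)=(\beta,\sigma(z)/k)$. By (7),
$$P_k(\Psi_k(\beta))\le\frac1k\Big(\max_{\sigma(Z)}h+\frac n2\Big),$$
which gives (P3).

*Its limits.* Choose $\mu>0$ and an open neighborhood $U_p$ of each critical point $p$, of index $d$ say, on which $c$ is constant and $\nabla^2h$ has $d$ eigenvalues below $-\mu$. For every $w\ge0$ we have $\xi(h+w^Tc)\ge\xi h$ on $W$, while $c$ is constant outside $W$. After decreasing $\mu$, it follows that
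$$\|\nabla(h+w^Tc)(\gamma)\|\ge\mu\qquad\text{for all }w\ge0\text{ and all }\gamma\notin\textstyle\bigcup_pU_p. \tag{8}$$

Let $x^k$ satisfy (1), with $\beta^k\to\bar\beta$. We have $\nabla_\gamma F_k(x^k)=\nabla(h+w^Tc)(k\gamma^k)$, where $w_j=(k\beta_j^k)^2/2$. By (8), $k\gamma^k$ lies in one fixed $U_p$ along a subsequence. Let $d$ and $S$ be the index and label of $p$. Then
$$\nabla_\beta F_k(x^k)=\nabla f(\beta^k)+k\,\beta^k_{S^c}\to0,$$
so $\nabla f(\bar\beta)_S=0$ and $\bar\beta\in\mathbb R^S$.

The Hessian of $F_k$ at $x^k$ is block diagonal, and its $\gamma$-block has $d$ eigenvalues below $-k\mu$. Thus (2), when imposed, forces $d\le i$. By (H2), $S\in\mathscr E_d\subseteq\mathscr E_i$. □

## 5 Consequences

### 5.1 Convergence to B-stationary solutions

The failure in [6, Example 5] occurs for every ASC system whose closure is not a subspace, and for almost every linear perturbation of a strongly convex objective.

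**Corollary 1** *Let $f$ be strongly convex and put $f_a(\beta)=f(\beta)-a^T\beta$. The following statements hold for almost every $a\in\mathbb R^n$.*

(a) *If $C$ is not a subspace, some point that is not B-stationary belongs to $\mathrm{Lim}_\infty(f_a)$ for every continuous approximation. It is a limit of exact stationary points whenever $\mathrm{Lim}_\infty(f_a)$ is finite.*

(b) *For the approximation (3), $\mathrm{Lim}_0(f_a)$ is exactly the set of B-stationary points.*

*Proof* Let $\beta^S$ minimize $f_a$ over $\mathbb R^S$. It depends only on $a_S$. For $j\notin S$, the equation $\nabla f_a(\beta^S)_j=0$ determines $a_j$, so it holds only on a null set. If $j\in S$ and $\beta^S_j=0$, then $\beta^S=\beta^{S\setminus\{j\}}$ and the same equation holds for $S\setminus\{j\}$. Hence, for almost every $a$, all the $\beta^S$ are nondegenerate.

For a face $S$, the point $\beta^S$ is then B-stationary exactly when $S$ is maximal. With Theorem 1, this proves (b).

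If $C$ is not a subspace, there are at least two maximal faces. Choose $S$ maximal among the intersections of two distinct maximal faces. Any two maximal faces containing $S$ meet exactly in $S$, so $L(S)$ is a disjoint union of at least two nonempty simplices. Thus $S\in\mathscr E_1\setminus\mathscr E_0$. Theorem 1(a) and (b), applied to $\beta^S$, prove (a). □

### 5.2 Source problems

If all maximal faces containing $S$ share a further index, then $L(S)$ is a cone. Hence every essential face is an intersection of maximal faces.

*Example 1 (cardinality)* Consider $\sum_j|\beta_j|_0\le K<n$. The link of $S$ is a proper skeleton of a simplex. For $|S|<K$, it is homotopy equivalent to a nontrivial wedge of spheres of dimension $K-|S|-1$, in agreement with the Morse data of [11]. Therefore
$$\mathscr E_i=\{S\mid K-i\le|S|\le K\}.$$
Every face is essential. In regression, the least-squares fit on *any* set of at most $K$ predictors is a first-order limit of every approximation. The guarantee of [3] is thus the best possible in the sense of (1). □

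*Example 2 (strong hierarchy)* Take the system of [6, Example 2], which allows at most $q$ of $p>q$ main effects. Let $F_V$ consist of the main effects in $V$ and all their interactions. The intersections of maximal faces are the sets $F_V$ with $|V|\le q$. The cover of $L(F_V)$ by its maximal simplices has the same nerve as the corresponding cover in Example 1. By the nerve theorem [2, Theorem 10.6],
$$\mathscr E_i=\{F_V\mid q-i\le|V|\le q\}.$$
First-order conditions can enforce stationarity in all interactions among the selected variables. They cannot enforce it in a new main effect, even when the budget has room for one. □

*Example 3 (a removable limit)* Let $2\le K<n$ and impose $|\beta_j|_0+|\beta_{j'}|_0\le1$ whenever $|j-j'|\ge K$. The maximal faces are the windows of $K$ consecutive indices. If $|S|\le K-2$, the link of $S$ is built from simplices, each meeting the union of its predecessors in a nonempty face. It is therefore contractible. The essential faces are just the windows and the overlaps of two consecutive windows.

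Now let $n=2K$ and $f(\beta)=\frac12\|\beta-\mathbf 1\|^2$. For $\delta<1$, choose $t>0$ with $\rho(t,\delta)=1/2$. Every tangent vector $v$ to the surrogate set of [6] at $t\mathbf 1$ satisfies $v_j+v_{j+K}\le0$ for $j\le K$. Hence $\nabla f(t\mathbf 1)^Tv\ge0$, so these points are B-stationary for the surrogate problems. They converge to the origin as $\delta\downarrow0$. Since $\emptyset$ is not essential, the approximation (3) does not have this limit. □

An explicit log-sum-exp smoothing, with no auxiliary variables, is optimal at second order for every system. It is also optimal at first order in Examples 1 and 2.

**Proposition 4** *The functions*
$$P_k(\beta)=-\frac1{k^2}\log\Big(\frac1{|\mathscr E_0|}\sum_{T\in\mathscr E_0}e^{-k^3\|\beta_{T^c}\|^2/2}\Big)$$
*form a continuous approximation with $\mathrm{Lim}_0(f)\subseteq\mathrm{Sta}_0(f)$. Every point of $\mathrm{Lim}_\infty(f)$ is stationary on $\mathbb R^S$ for some intersection $S$ of maximal faces.*

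*Proof* Definition 1 follows from $0\le P_k-\frac k2\operatorname{dist}(\cdot,C)^2\le k^{-2}\log|\mathscr E_0|$. Put $v^T=k\beta_{T^c}$, and let $\pi$ be the probability vector with $\pi_T\propto e^{-k\|v^T\|^2/2}$. Then
$$\nabla P_k=\sum_T\pi_Tv^T,\qquad\nabla^2P_k\preceq kI-k^2\operatorname{Cov}_\pi(v^T).$$
Let $\beta^k\to\bar\beta$ satisfy (1), and pass to a subsequence along which $\pi\to\bar\pi$. In each coordinate, the terms of $\nabla P_k$ have the same sign. So if $\bar\pi_T>0$, then $v^T$ is bounded and $\bar\beta\in\mathbb R^T$.

It follows that $\pi_T\le e^{-k(\|v^T\|^2-M)/2}$ for every $T$ and some constant $M$. Hence $\pi_Tv^T\to0$ whenever $\bar\pi_T=0$. Thus $\nabla f(\bar\beta)$ vanishes on $S=\bigcap\{T\mid\bar\pi_T>0\}$.

If (2) holds with $i=0$, the covariance is $O(1/k)$. Then $v^T-\nabla P_k\to0$ whenever $\bar\pi_T>0$, and so $\nabla f(\bar\beta)_T=0$. □

### 5.3 Undecidability

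One might hope to replace the topological criterion by a checkable condition on $(A,b)$. No such condition exists.

**Corollary 2** *Let $f(\beta)=\frac12\|\beta-\mathbf 1\|^2$. No algorithm decides, given a system of constraints of the form $|\beta_j|_0+|\beta_{j'}|_0\le1$, whether it has a continuous approximation with $0\notin\mathrm{Lim}_\infty(f)$.*

*Proof* The vector $\nabla f(0)$ has no zero entry. By Theorem 1, such an approximation exists if and only if $L(\emptyset)$ is contractible. Given a finite simplicial complex, introduce one variable for each nonempty simplex and forbid every pair that is incomparable under inclusion. Then $L(\emptyset)$ is the barycentric subdivision of the complex. Contractibility of finite simplicial complexes is undecidable, as a consequence of Novikov's theorem; see [17, Appendix]. □

*Remark 1* Theorem 1(c) is an existence result and gives no bound on the cost of evaluating $h$ and $c$. We do not know whether its auxiliary variables can always be dispensed with. For nonsmooth penalties, parts (a) and (b) concern Clarke stationarity, and hence also the critical points of difference-of-convex programming. They do not restrict directional stationarity at concave kinks, such as those of the capped-$\ell_1$ surrogate, where that notion is stronger than Clarke's. □
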